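\documentclass{amsart}

\usepackage{amsmath,amssymb,mathrsfs}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Range}{range}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ac}{A_{\rm c}}
\newcommand{\Ms}{M_{\rm s}}
\newcommand{\KTL}{K_{\rm TL}}
\newcommand{\bv}[1]{\mathbf{#1}}

\numberwithin{equation}{section}

\begin{document}

\title[Accelerated two-level methods with general coarse solvers]{An accelerated two-level method with general coarse solvers and a matching lower bound}
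\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study two-level methods for symmetric positive definite systems when all that is known about the coarse solver is a bound $\eps\in(0,1)$ on its relative error in the energy norm. The solver may be nonlinear and may change between calls. Let $K$ be an upper bound for the condition number of the exact two-level method. For the usual inexact cycle, Xu proved a convergence factor that is never below $1-(1-\eps)/K$ when this bound is exact and the smoother acts on a proper subspace. We modify the cycle by adding momentum and by returning each unresolved coarse residual to the coarse solver two cycles later. Each cycle still uses two smoothing steps and one coarse solve. In exact arithmetic, $k$ cycles reduce the energy norm of the error by a factor of at most $2\rho^{k}/(1+\rho^{2k})$, where
\[
\rho=\frac{(1+\eps)\sqrt{K}-(1-\eps)}{(1+\eps)\sqrt{K}+(1-\eps)}.
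\]
The estimate holds in mean square for randomized solvers that are accurate in mean square. We also show that no method that forms linear combinations of smoothing and coarse corrections can guarantee, for all problem sizes, a reduction better than $\rho^{k}$ with $k$ coarse solves, however many smoothing steps it takes. The parameters of the method depend on $K$ and $\eps$. For solvers that always meet the tolerance, a restarted variant comes arbitrarily close to the same asymptotic factor without knowing $K$.
\end{abstract}

\maketitle

\section{Introduction}

Multilevel solvers for large linear systems are built from two-level steps. In such a step, a cheap relaxation removes one part of the error, and the other part is treated by solving a smaller problem; see~\cite{Trottenberg2001,Vassilevski2008}. The smaller problem is often solved only approximately, by a recursive call, a Krylov method, or a randomized iteration. It is then important to know how much speed has to be given up.

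Let $A\in\mathbb{R}^{n\times n}$ be symmetric positive definite (SPD), and consider the system
\begin{equation}\label{system}
A\bv{u}=\bv{f}.
\end{equation}
A two-level method is specified by a matrix $S\in\mathbb{R}^{n\times n_{\rm s}}$ whose range is the space on which one relaxes, a smoother $\Ms\in\mathbb{R}^{n_{\rm s}\times n_{\rm s}}$, and a prolongation $P\in\mathbb{R}^{n\times n_{\rm c}}$. The coarse matrix is $\Ac=P^{T}AP$. One cycle of the usual method is shown in Algorithm~\ref{alg:plain}.

\begin{algorithm}[!htbp]
\caption{\ \textbf{Inexact two-level cycle}}\label{alg:plain}
\begin{algorithmic}[1]
\State Presmoothing: $\bv{v}\gets\bv{u}_{0}+S\Ms^{-1}S^{T}(\bv{f}-A\bv{u}_{0})$
\State Restriction: $\bv{r}_{\rm c}\gets P^{T}(\bv{f}-A\bv{v})$
\State Coarse solve: compute $\bv{e}_{\rm c}\approx\Ac^{-1}\bv{r}_{\rm c}$
\State Prolongation: $\bv{v}\gets\bv{v}+P\bv{e}_{\rm c}$
\State Postsmoothing: $\bv{u}_{\rm ITL}\gets\bv{v}+S\Ms^{-T}S^{T}(\bv{f}-A\bv{v})$
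\end{algorithmic}
\end{algorithm}

With exact coarse solves, the convergence factor of Algorithm~\ref{alg:plain} is $1-1/\KTL$, where $\KTL\geq1$ is the two-level condition number~\cite{Falgout2005}. Coarse solvers given by a fixed SPD matrix are analyzed in~\cite{Notay2007,XZ-a,XZ-b}. Xu~\cite{Xu2021} treated general coarse solvers, using only that they are \emph{$\eps$-accurate}:
\begin{equation}\label{accuracy}
\|\Ac^{-1}\bv{r}_{\rm c}-\bv{e}_{\rm c}\|_{\Ac}\leq\eps\|\bv{r}_{\rm c}\|_{\Ac^{-1}}.
\end{equation}
The main theorem of~\cite{Xu2021} gives the factor
\begin{equation}\label{xu}
\sigma_{\rm ITL}=1-\frac{1}{\KTL}+\eps c_{\rm TL},
\end{equation}
where $c_{\rm TL}\leq1$ is a constant described in Section~\ref{sec:pre}. Related estimates cover nonsymmetric and semidefinite systems~\cite{Xu2022,Xu2024} and V-cycles~\cite{Vacek2023}. When $c_{\rm TL}=1$, the bound~\eqref{xu} gives convergence only for $\eps<1/\KTL$. Moreover, no analysis of Algorithm~\ref{alg:plain} in terms of $\KTL$ and $\eps$ can give a factor below $1-(1-\eps)/\KTL$; see Lemma~\ref{lem:plain}.

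For an exact or a fixed SPD coarse solver, Chebyshev or conjugate gradient acceleration lowers the number of cycles from order $\KTL$ to order $\sqrt{\KTL}$. Under~\eqref{accuracy} alone this is not automatic. Flexible Krylov methods accept variable preconditioners~\cite{GolubYe1999,Notay2000,Guttel2026}, but their guarantees for a fixed tolerance are not accelerated; see also~\cite{Knyazev2008}. The analysis of the inexact Chebyshev iteration goes back to Golub and Overton~\cite{Golub1988}. Accelerated bounds for inexact Chebyshev, accelerated gradient, and Lanczos iterations are proved in~\cite{Cohen2014,Jambulapati2020,Derezinski2024}, but they need an inner tolerance that decreases at least like a negative power of the condition number. For fixed $\eps$, this route costs order $\sqrt{\KTL}\log\KTL$ calls of the coarse solver per correct digit. To our knowledge, that is the best count stated so far for this problem.

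In this paper, we determine the best convergence factor that can be obtained from~\eqref{accuracy} by combining smoothing and coarse corrections. For $K\geq1$ and $0<\eps<1$, put
\begin{equation}\label{rho}
\rho=\rho(K,\eps):=\frac{(1+\eps)\sqrt{K}-(1-\eps)}{(1+\eps)\sqrt{K}+(1-\eps)}.
\end{equation}
Under the standard assumptions listed in Section~\ref{sec:pre}, and in exact arithmetic, we prove the following results.
\begin{itemize}
\item Given $\eps$ and $K\geq\KTL$, Algorithm~\ref{alg:acc} uses the same smoothing steps and the same single coarse solve per cycle as Algorithm~\ref{alg:plain}, and satisfies
\[
\|\bv{u}-\bv{u}_{k}\|_{A}\leq\frac{2\rho^{k}}{1+\rho^{2k}}\|\bv{u}-\bv{u}_{0}\|_{A}.
\]
If~\eqref{accuracy} holds only in mean square, so does this estimate (Theorem~\ref{thm:main}).
\item No span method, as defined in Subsection~\ref{sec:lower}, can guarantee a reduction better than $\rho^{k}$ with $k$ coarse solves for all problems with $\KTL\leq K$ and all $\eps$-accurate solvers. This holds even if smoothing is free (Theorem~\ref{thm:lower}).
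\item If~\eqref{accuracy} holds at every call and only $\eps$ is known, then for any $\eta>0$ a restarted variant attains the factor $\rho((1+\eta)\KTL,\eps)$, with a larger constant in front (Theorem~\ref{thm:adaptive}).
\end{itemize}
In the setting of~\cite{Xu2021}, where $n_{\rm s}<n$, we have
\begin{equation}\label{compare}
\rho(\KTL,\eps)\leq1-\frac{1-\eps}{\sqrt{\KTL}}\leq1-\frac{1-\eps}{\KTL}\leq\sigma_{\rm ITL},
\end{equation}
and the middle inequality is strict unless $\KTL=1$. In terms of our estimate, inexactness simply multiplies the condition number by $(1+\eps)^{2}/(1-\eps)^{2}$. For example, the tolerance $\eps=1/3$ roughly doubles the number of cycles needed with exact coarse solves and Chebyshev acceleration, however large $\KTL$ is.

Algorithm~\ref{alg:acc} combines two existing ideas. One is Chebyshev semi-iteration~\cite{GolubVarga1961}. The other is error feedback, which was developed for optimization with compressed gradients~\cite{Seide2014,Stich2018}; the mean-square form of~\eqref{accuracy} is the contractivity assumption of that field. There, accelerated schemes are given in~\cite{Qian2021,Gao2025}, lower bounds matched up to logarithms in~\cite{He2023}, and tight analyses of unaccelerated schemes in~\cite{Thomsen2026}. Those papers treat more general objectives and do not identify an optimal accelerated factor. Our upper bound is a dissipation argument in the spirit of~\cite{Lessard2016}, and our lower bound uses a chain structure as in~\cite[Section~2.1]{Nesterov2004}. The particular recurrence, its energy identity, and the hard example appear to be new.

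Section~\ref{sec:pre} recalls the two-level theory and states the new algorithm. Section~\ref{sec:conv} contains the three theorems. Section~\ref{sec:ex} applies them to specific coarse solvers, and Section~\ref{sec:con} lists what remains open.

\section{Preliminaries}\label{sec:pre}

This section collects the facts about Algorithm~\ref{alg:plain} that we need and then introduces its accelerated version. We use the following notation.
\begin{itemize}
\item[--] For an SPD matrix $B$, $(\bv{x},\bv{y})_{B}=\bv{x}^{T}B\bv{y}$, and $\|\cdot\|_{B}$ is the associated vector or operator norm. The Euclidean norm is $\|\cdot\|_{2}$.
\item[--] $\lambda(\cdot)$ is the spectrum, and $\lambda_{\min}(\cdot)$ is the least eigenvalue.
\item[--] $\delta_{jk}$ is the Kronecker symbol.
\item[--] $\mathbb{E}$ and $\mathbb{P}$ stand for expectation and probability.
\end{itemize}

\subsection{Two-level methods}

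Throughout the paper we assume the following.
\begin{itemize}
\item The matrices $S$ and $P$ have full column rank, $n_{\rm c}<n$, and $\rank(S\ P)=n$.
\item With $A_{\rm s}=S^{T}AS$, the matrix $\Ms+\Ms^{T}-A_{\rm s}$ is SPD. In particular, $\Ms$ is invertible.
\item The tolerance satisfies $0<\eps<1$.
\end{itemize}
The two-level results of~\cite{Xu2021} assume in addition that $n_{\rm s}<n$. We also allow $n_{\rm s}=n$.

Define
\begin{gather*}
T=I-S\Ms^{-1}S^{T}A,\qquad T^{*}=I-S\Ms^{-T}S^{T}A,\qquad \varPi=P\Ac^{-1}P^{T}A,\\
\overline{M}=\Ms(\Ms+\Ms^{T}-A_{\rm s})^{-1}\Ms^{T},\qquad \widehat{P}=T^{*}P.
\end{gather*}
Then $T^{*}$ is the $A$-adjoint of $T$, and $\varPi$ is the $A$-orthogonal projector onto $\Range(P)$. Since $T^{*}T=I-S\overline{M}^{-1}S^{T}A$, we have $\|T\|_{A}\leq1$. With exact coarse solves, the error propagator of Algorithm~\ref{alg:plain} is
\begin{equation}\label{ETL}
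E_{\rm TL}=T^{*}(I-\varPi)T=I-GD^{-1}G^{T}A,\qquad G:=(S\ \ \widehat{P}),\quad D:=\diag(\overline{M},\Ac).
\end{equation}
The matrix $G$ has the same range as $(S\ P)$, so it is surjective and $GD^{-1}G^{T}$ is SPD. Also, $E_{\rm TL}$ is self-adjoint and positive semidefinite in the $A$-inner product. Hence, with $\KTL:=1/\lambda_{\min}(GD^{-1}G^{T}A)$,
\begin{equation}\label{spectrum}
\lambda(GD^{-1}G^{T}A)\subset[1/\KTL,1],\qquad \|E_{\rm TL}\|_{A}=\|(I-\varPi)T\|_{A}^{2}=1-\frac{1}{\KTL}.
\end{equation}
This is the constant characterized in~\cite[Theorem~4.1]{Falgout2005}.

A \emph{coarse solve} means the whole procedure that produces $\bv{e}_{\rm c}$ from $\bv{r}_{\rm c}$. In~\cite{Xu2021} it consists of inner steps with relative accuracies $\eps_{1},\ldots,\eps_{\nu}$, and~\eqref{accuracy} holds with $\eps=\eps_{1}\cdots\eps_{\nu}$ by~\cite[Lemma~3.1]{Xu2021}. Theorem~3.5 of that paper states that
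\[
\|\bv{u}-\bv{u}_{\rm ITL}\|_{A}\leq\sigma_{\rm ITL}\|\bv{u}-\bv{u}_{0}\|_{A},
\]
with $\sigma_{\rm ITL}$ as in~\eqref{xu} and $c_{\rm TL}=\|\varPi T\|_{A}^{2}$. There, $c_{\rm TL}$ is written as $1-\mu_{\rm TL}$ if $\rank(S^{T}AP)=n_{\rm c}$, and it equals $1$ otherwise.

The next lemma shows how far that theorem can be improved without changing the algorithm. It is elementary and serves only as a benchmark; compare the estimates for SPD coarse solvers in~\cite{Notay2007,XZ-a}.

\begin{lemma}\label{lem:plain}
Let $n_{\rm s}<n$ and $\sigma=1-(1-\eps)/\KTL$. Then $\sigma\leq\sigma_{\rm ITL}$, and under~\eqref{accuracy} Algorithm~{\rm\ref{alg:plain}} satisfies $\|\bv{u}-\bv{u}_{\rm ITL}\|_{A}\leq\sigma\|\bv{u}-\bv{u}_{0}\|_{A}$. If $\Ms=A_{\rm s}$ and $\bv{e}_{\rm c}=(1-\eps)\Ac^{-1}\bv{r}_{\rm c}$, then $\sigma$ is an eigenvalue of the error propagator.
\end{lemma}

\begin{proof}
The matrix $T$ fixes the nontrivial null space of $S^{T}A$. Hence $1\leq\|T\|_{A}^{2}\leq1-1/\KTL+c_{\rm TL}$, which gives $\sigma\leq\sigma_{\rm ITL}$.

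Let $\bv{x}=\bv{u}-\bv{u}_{0}$. Then $\bv{u}-\bv{u}_{\rm ITL}=T^{*}((I-\varPi)T\bv{x}+\bv{w})$, where $\bv{w}=P(\Ac^{-1}\bv{r}_{\rm c}-\bv{e}_{\rm c})$ satisfies $\|\bv{w}\|_{A}\leq\eps\|\varPi T\bv{x}\|_{A}$. By the Cauchy--Schwarz inequality, $(\bv{u}-\bv{u}_{\rm ITL},\bv{v})_{A}\leq\phi(\bv{x})\phi(\bv{v})$ for every $\bv{v}$, where
\begin{align*}
\phi(\bv{v})^{2}&=\|(I-\varPi)T\bv{v}\|_{A}^{2}+\eps\|\varPi T\bv{v}\|_{A}^{2}\\
&=(1-\eps)\|(I-\varPi)T\bv{v}\|_{A}^{2}+\eps\|T\bv{v}\|_{A}^{2}\leq\sigma\|\bv{v}\|_{A}^{2}.
\end{align*}
This proves the estimate.

In the last case, $T=T^{*}$ is a nonzero projector, and the error propagator is $\eps T+(1-\eps)E_{\rm TL}$. Since $E_{\rm TL}=TE_{\rm TL}T$, it has the eigenvalue $\eps+(1-\eps)(1-1/\KTL)=\sigma$.
\end{proof}

\subsection{An accelerated two-level method}

Fix a parameter $K\geq1$, let $\rho$ be given by~\eqref{rho}, and set
\[
\gamma=\Big(\frac{1+\eps}{1+\rho}\Big)^{2},\qquad\alpha=\gamma\rho,\qquad\beta=\gamma(1+\rho^{2}).
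\]
Note that $\rho$ increases with $K$, that $\eps\leq\rho<1$, and that
\begin{equation}\label{ab}
\beta+2\alpha=\gamma(1+\rho)^{2}=(1+\eps)^{2},\qquad\beta-2\alpha=\gamma(1-\rho)^{2}=\frac{(1-\eps)^{2}}{K}.
\end{equation}
We also set $t_{-1}=0$, $t_{0}=1$, and $t_{k}=1+\rho^{2k}$ for $k\geq1$. The method is given in Algorithm~\ref{alg:acc}.

\begin{algorithm}[!htbp]
\caption{\ \textbf{Accelerated inexact two-level method}}\label{alg:acc}
\begin{algorithmic}[1]
\Statex Set $\bv{r}_{0}=\bv{f}-A\bv{u}_{0}$ and $\bv{z}_{0}=\bv{0}$. Vectors with a negative index are zero.
\Statex For $k=0,1,2,\ldots$, perform the following cycle.
\State Filtering: $\bv{g}_{k}\gets\bv{r}_{k}-\eps\rho\,\bv{r}_{k-1}$
\State Presmoothing: $\bv{v}\gets S\Ms^{-1}S^{T}\bv{g}_{k}$
\State Restriction with feedback: $\bv{r}_{{\rm c},k}\gets P^{T}(\bv{g}_{k}-A\bv{v})+\rho^{2}\bv{d}_{k-2}$
\State Coarse solve: compute $\bv{e}_{{\rm c},k}\approx\Ac^{-1}\bv{r}_{{\rm c},k}$, and set $\bv{d}_{k}\gets\bv{r}_{{\rm c},k}-\Ac\bv{e}_{{\rm c},k}$
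\State Prolongation: $\bv{v}\gets\bv{v}+P\bv{e}_{{\rm c},k}$
\State Postsmoothing: $\bv{y}_{k}\gets\bv{v}+S\Ms^{-T}S^{T}(\bv{g}_{k}-A\bv{v})$
\State Momentum: $\bv{z}_{k+1}\gets\bv{z}_{k}+\rho^{2}(\bv{z}_{k}-\bv{z}_{k-1})+\gamma^{-1}(\bv{y}_{k}-\eps\rho\,\bv{y}_{k-1})$
\State Update: $\bv{r}_{k+1}\gets t_{k+1}\bv{r}_{0}-A\bv{z}_{k+1}$ and $\bv{u}_{k+1}\gets\bv{u}_{0}+\bv{z}_{k+1}/t_{k+1}$
\end{algorithmic}
\end{algorithm}

\begin{remark}
Apart from the term $\rho^{2}\bv{d}_{k-2}$, steps 2--6 are Algorithm~\ref{alg:plain} with right-hand side $\bv{g}_{k}$ and zero initial guess. Both algorithms use three products with $A$ per cycle. The extra work consists of a fixed number of vector updates and the coarse residual $\bv{d}_{k}$, which many inner iterations compute anyway.
\end{remark}

For the $k$th coarse solve, condition~\eqref{accuracy} reads
\begin{equation}\label{det}
\|\bv{d}_{k}\|_{\Ac^{-1}}\leq\eps\|\bv{r}_{{\rm c},k}\|_{\Ac^{-1}}.
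\end{equation}
For a randomized solver, let $\mathscr{F}_{k}$ be the $\sigma$-algebra generated by $\bv{e}_{{\rm c},0},\ldots,\bv{e}_{{\rm c},k-1}$. The problem and $\bv{u}_{0}$ are not random. We call the solver \emph{$\eps$-accurate in mean square} if
\begin{equation}\label{ms}
\mathbb{E}\big[\|\bv{d}_{k}\|_{\Ac^{-1}}^{2}\,\big|\,\mathscr{F}_{k}\big]\leq\eps^{2}\|\bv{r}_{{\rm c},k}\|_{\Ac^{-1}}^{2}.
\end{equation}
It need not be unbiased, and an individual call may have a relative error larger than one.

\section{Convergence analysis}\label{sec:conv}

We first bound the error of Algorithm~\ref{alg:acc}. We then prove the lower bound, and finally remove the need to know $K$.

\subsection{Convergence of Algorithm~\ref{alg:acc}}

After rescaling, the algorithm takes the form of the recurrences
\begin{align}
q_{k}&=H(x_{k}-\eps x_{k-1})+w_{k-2},\qquad w_{k}:=q_{k}-p_{k},\label{R1}\\
\alpha(x_{k+1}+x_{k-1})-\beta x_{k}&=-(p_{k}-\eps p_{k-1})-\alpha\delta_{k1}x_{0}\label{R2}
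\end{align}
for $k\geq0$, where all terms with a negative index are zero. Here $x_{k}$ represents the error, $q_{k}$ the exact preconditioned right-hand side, and $p_{k}$ its computed approximation. The following lemma makes no assumption on the size of $w_{k}$.

\begin{lemma}\label{lem:energy}
Let $H$ be a self-adjoint operator on a finite-dimensional real inner product space, with $\lambda(H)\subset\{0\}\cup[1/K,1]$. Suppose that~\eqref{R1} and~\eqref{R2} hold. Then there are quadratic forms $V_{k}$ in $x_{0},w_{0},\ldots,w_{k-1}$ such that, for all $k\geq0$,
\begin{gather}
V_{0}=2\eps\alpha\langle Hx_{0},x_{0}\rangle,\label{V0}\\
V_{k+1}\leq V_{k}+\|w_{k}\|^{2}-\eps^{2}\|q_{k}\|^{2},\label{Vstep}\\
V_{k}\geq\eps^{2}\|q_{k}\|^{2},\qquad V_{k}\geq\tfrac{1}{2}\eps\alpha\langle Hx_{k},x_{k}\rangle.\label{Vlow}
\end{gather}
\end{lemma}

\begin{proof}
For every integer $k$, let
\[
h_{k}=w_{k}-\eps Hx_{k+1},\qquad\psi_{k}=x_{k}+x_{k-2}+x_{k-4}+\cdots.
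\]
Relation~\eqref{R1} is trivially true for $k<0$. Thus, for all $k$,
\begin{equation}\label{wq}
w_{k}=h_{k}+\eps Hx_{k+1},\qquad q_{k}=h_{k-2}+Hx_{k},
\end{equation}
and subtraction gives
\begin{equation}\label{hdiff}
h_{k-2}-h_{k}=p_{k}-H(x_{k}-\eps x_{k+1}).
\end{equation}
Put $L_{1}=\alpha I-\eps H$ and $L_{0}=(1+\eps^{2})H-\beta I$.

\smallskip
\noindent\emph{Step 1: a three-term recurrence.} We claim that
\begin{equation}\label{three}
L_{1}(\psi_{k+1}+\psi_{k-1})+L_{0}\psi_{k}=h_{k}-\eps h_{k-1}\qquad(k\geq0).
\end{equation}
Let $\Delta_{k}$ be the left side minus the right side, for any integer $k$. Since $h_{-1}=-\eps Hx_{0}$ and $h_{k}=0$ for $k\leq-2$, we have $\Delta_{-2}=0$ and $\Delta_{-1}=\alpha x_{0}$. For $k\geq0$, we use~\eqref{hdiff} at $k$ and $k-1$, and then~\eqref{R2}:
\begin{align*}
\Delta_{k}-\Delta_{k-2}&=L_{1}(x_{k+1}+x_{k-1})+L_{0}x_{k}+p_{k}-H(x_{k}-\eps x_{k+1})\\
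&\qquad-\eps p_{k-1}+\eps H(x_{k-1}-\eps x_{k})\\
&=\alpha(x_{k+1}+x_{k-1})-\beta x_{k}+p_{k}-\eps p_{k-1}=-\alpha\delta_{k1}x_{0}.
\end{align*}
Hence $\Delta_{k}=0$ for all $k\geq0$.

\smallskip
\noindent\emph{Step 2: a nonnegative energy.} Define
\[
Q(a,b)=\langle HL_{1}a,a\rangle+\langle HL_{1}b,b\rangle+\langle HL_{0}a,b\rangle.
\]
By~\eqref{ab}, $2L_{1}+L_{0}=(1-\eps)^{2}(H-K^{-1}I)$ and $2L_{1}-L_{0}=(1+\eps)^{2}(I-H)$. Therefore
\begin{align*}
4Q(a,b)&=(1-\eps)^{2}\langle H(H-K^{-1}I)(a+b),a+b\rangle\\
&\qquad+(1+\eps)^{2}\langle H(I-H)(a-b),a-b\rangle\geq0,
\end{align*}
by the assumption on $\lambda(H)$. Let $Q_{k}=Q(\psi_{k},\psi_{k-1})$. From~\eqref{three}, for $k\geq0$,
\begin{align*}
Q_{k+1}-Q_{k}&=\langle H(\psi_{k+1}-\psi_{k-1}),L_{1}(\psi_{k+1}+\psi_{k-1})+L_{0}\psi_{k}\rangle\\
&=\langle Hx_{k+1},h_{k}-\eps h_{k-1}\rangle.
\end{align*}
Expanding the squares of $w_{k}$ and $q_{k+1}$ by~\eqref{wq}, we obtain
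\begin{equation}\label{balance}
\|w_{k}\|^{2}-\eps^{2}\|q_{k+1}\|^{2}=\|h_{k}\|^{2}-\eps^{2}\|h_{k-1}\|^{2}+2\eps(Q_{k+1}-Q_{k}).
\end{equation}

\smallskip
\noindent\emph{Step 3: the form $V_{k}$.} Set
\[
V_{k}=\eps^{2}\|q_{k}\|^{2}+\|h_{k-1}\|^{2}+2\eps Q_{k}.
\]
By~\eqref{R1} and~\eqref{R2}, the vectors $x_{0},\ldots,x_{k}$, $q_{k}$, and $h_{k-1}$ are linear functions of $x_{0},w_{0},\ldots,w_{k-1}$. So $V_{k}$ is a quadratic form in these variables, and $V_{k}\geq\eps^{2}\|q_{k}\|^{2}$. Identity~\eqref{balance} can be rewritten as
\[
V_{k+1}-V_{k}=\|w_{k}\|^{2}-\eps^{2}\|q_{k}\|^{2}-(1-\eps^{2})\|h_{k-1}\|^{2},
\]
which proves~\eqref{Vstep}. Since $q_{0}=Hx_{0}$, $h_{-1}=-\eps Hx_{0}$, and $Q_{0}=Q(x_{0},0)$,
\[
V_{0}=2\eps^{2}\|Hx_{0}\|^{2}+2\eps\langle HL_{1}x_{0},x_{0}\rangle=2\eps\alpha\langle Hx_{0},x_{0}\rangle.
\]
This is~\eqref{V0}, and it implies the second part of~\eqref{Vlow} for $k=0$.

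\smallskip
\noindent\emph{Step 4: $V_{k}$ controls $x_{k}$.} Let $k\geq1$. Take~\eqref{three} at the index $k-1$, and substitute $\psi_{k-2}=\psi_{k}-x_{k}$ and $h_{k-2}=q_{k}-Hx_{k}$. The result is
\[
\alpha x_{k}=2L_{1}\psi_{k}+L_{0}\psi_{k-1}+\eps q_{k}-h_{k-1}.
\]
Consequently,
\begin{align*}
0&\leq\eps^{2}\big\|q_{k}-\tfrac{1}{2}Hx_{k}\big\|^{2}+\big\|h_{k-1}+\tfrac{\eps}{2}Hx_{k}\big\|^{2}+2\eps Q\big(\psi_{k}-\tfrac{1}{2}x_{k},\psi_{k-1}\big)\\
&=V_{k}-\eps\langle Hx_{k},2L_{1}\psi_{k}+L_{0}\psi_{k-1}+\eps q_{k}-h_{k-1}\rangle+\tfrac{\eps}{2}\langle Hx_{k},(\eps H+L_{1})x_{k}\rangle\\
&=V_{k}-\tfrac{1}{2}\eps\alpha\langle Hx_{k},x_{k}\rangle.\qedhere
\end{align*}
\end{proof}

To apply the lemma, we equip $\mathbb{R}^{n_{\rm s}}\times\mathbb{R}^{n_{\rm c}}$ with the inner product $\langle a,b\rangle=a^{T}Db$ and its norm $\|\cdot\|$, and we take
\[
H=D^{-1}G^{T}AG,
\]
with $G$ and $D$ from~\eqref{ETL}. This operator is self-adjoint, and its nonzero eigenvalues are those of $GD^{-1}G^{T}A$. By~\eqref{spectrum},
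\begin{equation}\label{Hspec}
\lambda(H)\subset\{0\}\cup[1/\KTL,1],\qquad\langle Ha,a\rangle=\|Ga\|_{A}^{2}.
\end{equation}
The eigenvalue zero occurs when $n_{\rm s}+n_{\rm c}>n$.

\begin{lemma}\label{lem:lift}
Run Algorithm~{\rm\ref{alg:acc}} with any $K\geq1$ and any coarse solver, and put
\[
q_{k}=\rho^{-k}\begin{pmatrix}\overline{M}^{-1}S^{T}\bv{g}_{k}\\ \Ac^{-1}\bv{r}_{{\rm c},k}\end{pmatrix},\qquad
p_{k}=\rho^{-k}\begin{pmatrix}\overline{M}^{-1}S^{T}\bv{g}_{k}\\ \bv{e}_{{\rm c},k}\end{pmatrix}.
\]
Choose $x_{0}$ with $Gx_{0}=\bv{u}-\bv{u}_{0}$, and define $x_{1},x_{2},\ldots$ by~\eqref{R2}. Then~\eqref{R1} holds, and for $k\geq0$,
\begin{gather}
\|w_{k}\|=\rho^{-k}\|\bv{d}_{k}\|_{\Ac^{-1}},\qquad\|q_{k}\|\geq\rho^{-k}\|\bv{r}_{{\rm c},k}\|_{\Ac^{-1}},\label{norms}\\
\|\bv{u}-\bv{u}_{k}\|_{A}^{2}=\rho^{2k}t_{k}^{-2}\langle Hx_{k},x_{k}\rangle.\label{error}
\end{gather}
\end{lemma}

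\begin{proof}
The first block of $w_{k}=q_{k}-p_{k}$ is zero and the second is $\rho^{-k}\Ac^{-1}\bv{d}_{k}$. This and the definition of $q_{k}$ give~\eqref{norms}.

Since $\overline{M}^{-1}=\Ms^{-1}+\Ms^{-T}-\Ms^{-T}A_{\rm s}\Ms^{-1}$, steps 2--6 of the algorithm yield
\begin{equation}\label{cycle}
\bv{r}_{{\rm c},k}=\widehat{P}^{T}\bv{g}_{k}+\rho^{2}\bv{d}_{k-2},\qquad
\bv{y}_{k}=S\overline{M}^{-1}S^{T}\bv{g}_{k}+\widehat{P}\bv{e}_{{\rm c},k}=\rho^{k}Gp_{k}.
\end{equation}
Let $\bv{x}_{k}=\rho^{k}Gx_{k}$. Multiplying~\eqref{R2} by $\gamma^{-1}\rho^{k}G$, we find
\[
\bv{x}_{k+1}-(1+\rho^{2})\bv{x}_{k}+\rho^{2}\bv{x}_{k-1}=-\gamma^{-1}(\bv{y}_{k}-\eps\rho\,\bv{y}_{k-1})-\rho^{2}\delta_{k1}\bv{x}_{0}.
\]
The numbers $t_{k}$ satisfy $t_{k+1}-(1+\rho^{2})t_{k}+\rho^{2}t_{k-1}=-\rho^{2}\delta_{k1}$ for $k\geq0$. By step 7, the vectors $t_{k}\bv{x}_{0}-\bv{z}_{k}$ therefore obey the same recurrence as the $\bv{x}_{k}$, and the two sequences agree at $k=-1$ and $k=0$. Hence
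\[
\rho^{k}Gx_{k}=t_{k}(\bv{u}-\bv{u}_{0})-\bv{z}_{k}=t_{k}(\bv{u}-\bv{u}_{k})\qquad(k\geq0),
\]
which gives~\eqref{error}. It also gives $\bv{r}_{k}=\rho^{k}AGx_{k}$, and so $\bv{g}_{k}=\rho^{k}AG(x_{k}-\eps x_{k-1})$. Finally, the first relation in~\eqref{cycle} shows that
\[
q_{k}=\rho^{-k}D^{-1}G^{T}\bv{g}_{k}+w_{k-2}=H(x_{k}-\eps x_{k-1})+w_{k-2}.\qedhere
\]
\end{proof}

The two lemmas give the main result.

\begin{theorem}\label{thm:main}
Run Algorithm~{\rm\ref{alg:acc}} with $0<\eps<1$ and $K\geq\KTL$. Let $\rho$ be given by~\eqref{rho}, and put $\theta_{k}=2\rho^{k}/(1+\rho^{2k})$.
\begin{enumerate}
\item[(i)] If every coarse solve satisfies~\eqref{det}, then
\[
\|\bv{u}-\bv{u}_{k}\|_{A}\leq\theta_{k}\|\bv{u}-\bv{u}_{0}\|_{A}\qquad(k\geq1).
\]
\item[(ii)] If every coarse solve satisfies~\eqref{ms}, then
\[
\mathbb{E}\big[\|\bv{u}-\bv{u}_{k}\|_{A}^{2}\big]\leq\theta_{k}^{2}\|\bv{u}-\bv{u}_{0}\|_{A}^{2}\qquad(k\geq1),
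\]
and for every $s>1$,
\[
\mathbb{P}\big(\|\bv{u}-\bv{u}_{k}\|_{A}\leq s\,\theta_{k}\|\bv{u}-\bv{u}_{0}\|_{A}\text{ for all }k\geq1\big)\geq1-s^{-2}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By~\eqref{Hspec} and $K\geq\KTL$, Lemma~\ref{lem:energy} applies to the sequences of Lemma~\ref{lem:lift}. From~\eqref{V0}, \eqref{Vlow}, and~\eqref{error},
\begin{equation}\label{final}
\frac{V_{0}}{2\eps\alpha}=\|\bv{u}-\bv{u}_{0}\|_{A}^{2},\qquad\|\bv{u}-\bv{u}_{k}\|_{A}^{2}\leq\theta_{k}^{2}\,\frac{V_{k}}{2\eps\alpha}\quad(k\geq1).
\end{equation}
Under~\eqref{det}, relation~\eqref{norms} gives $\|w_{k}\|\leq\eps\|q_{k}\|$. Then $V_{k}\leq V_{0}$ by~\eqref{Vstep}, and (i) follows.

Under~\eqref{ms}, $\mathbb{E}[\|w_{k}\|^{2}\mid\mathscr{F}_{k}]\leq\eps^{2}\|q_{k}\|^{2}$. The vector $q_{k}$ is linear in $x_{0},w_{0},\ldots,w_{k-1}$, so by induction all $w_{k}$ are square integrable. Thus $V_{k}$ is integrable and $\mathscr{F}_{k}$-measurable, and~\eqref{Vstep} shows that it is a nonnegative supermartingale. It follows that $\mathbb{E}[V_{k}]\leq V_{0}$. The maximal inequality for nonnegative supermartingales gives $\mathbb{P}(\sup_{k}V_{k}>s^{2}V_{0})\leq s^{-2}$. Both claims in (ii) now follow from~\eqref{final}.
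\end{proof}

\begin{remark}
Since
\[
1-\rho=\frac{2(1-\eps)}{(1+\eps)\sqrt{K}+1-\eps}\geq\frac{1-\eps}{\sqrt{K}},
\]
Lemma~\ref{lem:plain} yields the comparison~\eqref{compare}. That comparison concerns convergence factors. For small $k$, the constant $2$ in $\theta_{k}$ may outweigh the gain.
\end{remark}

\begin{remark}
The number $\theta_{k}$ is the classical Chebyshev bound for the condition number $K(1+\eps)^{2}/(1-\eps)^{2}$. We have
\begin{equation}\label{log}
\theta_{k}=\frac{1}{\cosh(k\ln\rho^{-1})},\qquad
\ln\rho^{-1}=2\artanh\frac{1-\eps}{(1+\eps)\sqrt{K}}\geq\frac{2(1-\eps)}{(1+\eps)\sqrt{K}}.
\end{equation}
Hence, for $0<\tau<1$, one has $\theta_{k}\leq\tau$ as soon as
\begin{equation}\label{count}
k\geq\frac{1}{2}\cdot\frac{1+\eps}{1-\eps}\sqrt{K}\,\ln\frac{2}{\tau}.
\end{equation}
\end{remark}

Nothing above used $n_{\rm s}<n$. Taking $S=I$ gives the following result for two-grid methods.

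\begin{corollary}
Let $S=I$ and $\Ms=M$, where $M+M^{T}-A$ is SPD, and let $1-1/K_{\rm TG}$ be the convergence factor of the exact two-grid method. Then Theorem~{\rm\ref{thm:main}} holds for every $K\geq K_{\rm TG}$.
\end{corollary}

\subsection{A lower bound}\label{sec:lower}

Write $\mathscr{B}_{\rm c}[\bv{r}_{\rm c}]$ for the output of the coarse solver. A \emph{span method} maintains a subspace $\mathcal{V}\subset\mathbb{R}^{n}$, which is initially $\{\bv{0}\}$. In each step it picks a vector
\[
\bv{g}\in\Span\{\bv{f}-A\bv{u}_{0}\}+A\mathcal{V}
\]
and enlarges $\mathcal{V}$ by one of the vectors
\[
S\Ms^{-1}S^{T}\bv{g},\qquad S\Ms^{-T}S^{T}\bv{g},\qquad P\mathscr{B}_{\rm c}[P^{T}\bv{g}].
\]
Its output is any element of $\bv{u}_{0}+\mathcal{V}$. The choices may be adaptive or random, and they may use full knowledge of the problem. Only steps of the third kind, the coarse solves, are counted.

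Algorithm~\ref{alg:plain} is a span method. So are its accelerations by Chebyshev iteration, flexible conjugate gradients, and flexible GMRES, with any truncation or restarting. Because $\Ac\bv{e}_{\rm c}=P^{T}A(P\bv{e}_{\rm c})$, the class also contains methods that reuse coarse residuals or warm-start the coarse solver. In particular, it contains Algorithm~\ref{alg:acc}.

\begin{theorem}\label{thm:lower}
Let $K\geq1$ and $0<\eps<1$, and let $J$ be a positive integer. There are a two-level problem with $n=2J$, $n_{\rm s}=n_{\rm c}=J$, $\Ms=A_{\rm s}$, and $\KTL\leq K$, an initial guess $\bv{u}_{0}\neq\bv{u}$, and a fixed linear $\eps$-accurate coarse solver with the following property. For every $k<J$, the output $\widetilde{\bv{u}}$ of any span method that makes at most $k$ coarse solves satisfies
\[
\|\bv{u}-\widetilde{\bv{u}}\|_{A}\geq\bigg(\frac{\rho^{2k}-\rho^{2J}}{1-\rho^{2J}}\bigg)^{1/2}\|\bv{u}-\bv{u}_{0}\|_{A}.
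\]
\end{theorem}

\begin{proof}
Let $\bv{i}_{1},\ldots,\bv{i}_{J}$ be the standard basis of $\mathbb{R}^{J}$. Let $U$ be the shift with $U\bv{i}_{j}=\bv{i}_{j+1}$ for $j<J$ and $U\bv{i}_{J}=\bv{0}$. Define
\[
R=I-\eps U,\qquad F=R^{-1}(I-\rho U),\qquad\Sigma=\gamma FF^{T}.
\]
The matrices $F$ and $F^{-1}$ are lower triangular Toeplitz matrices with symbols $\varphi(\zeta)=(1-\rho\zeta)/(1-\eps\zeta)$ and $1/\varphi(\zeta)$. Both symbols are analytic on the closed unit disk. By Parseval's identity, the spectral norm of such a matrix is at most the maximum modulus of its symbol on the unit circle. On the circle,
\[
\gamma|\varphi(\zeta)|^{2}=\gamma\,\frac{1+\rho^{2}-2\rho\operatorname{Re}\zeta}{1+\eps^{2}-2\eps\operatorname{Re}\zeta}
\]
is a monotone function of $\operatorname{Re}\zeta$. By~\eqref{ab}, its values at $\zeta=1$ and $\zeta=-1$ are $1/K$ and $1$. Hence $\lambda(\Sigma)\subset[1/K,1]$.

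Let $C=(I-\Sigma)^{1/2}$ and $\bv{b}=R^{-1}\bv{i}_{1}$, and take
\[
A=\begin{pmatrix}I&C\\C&I\end{pmatrix},\quad S=\begin{pmatrix}I\\0\end{pmatrix},\quad P=\begin{pmatrix}0\\I\end{pmatrix},\quad\bv{f}=\begin{pmatrix}\bv{0}\\\bv{b}\end{pmatrix},\quad\bv{u}_{0}=\bv{0},
\]
with $\Ms=I$ and $\mathscr{B}_{\rm c}[\bv{r}_{\rm c}]=R\bv{r}_{\rm c}$. For $\bv{a},\bv{c}\in\mathbb{R}^{J}$,
\begin{equation}\label{Anorm}
\begin{pmatrix}\bv{a}\\\bv{c}\end{pmatrix}^{T}A\begin{pmatrix}\bv{a}\\\bv{c}\end{pmatrix}=\|\bv{a}+C\bv{c}\|_{2}^{2}+\gamma\|F^{T}\bv{c}\|_{2}^{2},
\end{equation}
so $A$ is SPD. Since $\Ac=I$ and $\|U\|_{2}\leq1$, the coarse solver is $\eps$-accurate. Multiplying out~\eqref{ETL} gives
\[
E_{\rm TL}=\begin{pmatrix}0&-C^{3}\\0&C^{2}\end{pmatrix},
\]
and hence $\KTL=1/\lambda_{\min}(\Sigma)\leq K$.

Let $\mathcal{I}_{j}=\Span\{\bv{i}_{1},\ldots,\bv{i}_{j}\}$, with $\mathcal{I}_{0}=\{\bv{0}\}$, and let $\mathcal{V}_{j}=C\mathcal{I}_{j}\times\mathcal{I}_{j}$. We claim that $\mathcal{V}\subset\mathcal{V}_{j}$ as long as at most $j\leq k$ coarse solves have been made. Indeed, if $\mathcal{V}\subset\mathcal{V}_{j}$, then every admissible $\bv{g}$ has the form
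\[
\bv{g}=s\bv{f}+A\begin{pmatrix}C\bv{c}'\\\bv{c}\end{pmatrix}=\begin{pmatrix}C(\bv{c}+\bv{c}')\\s\bv{b}+\bv{c}+\bv{c}'-\Sigma\bv{c}'\end{pmatrix},\qquad s\in\mathbb{R},\quad\bv{c},\bv{c}'\in\mathcal{I}_{j}.
\]
A smoothing step adds the vector with blocks $C(\bv{c}+\bv{c}')$ and $\bv{0}$, which lies in $\mathcal{V}_{j}$. A coarse solve adds a vector whose first block is zero and whose second block is
\[
s\bv{i}_{1}+R(\bv{c}+\bv{c}')-\gamma(I-\rho U)F^{T}\bv{c}'.
\]
This lies in $\mathcal{I}_{j+1}$, because the upper triangular matrix $F^{T}$ maps $\mathcal{I}_{j}$ into itself. The claim follows by induction.

The solution $\bv{u}$ has the blocks $-C\bv{c}_{*}$ and $\bv{c}_{*}$, where $\Sigma\bv{c}_{*}=\bv{b}$. Thus
\[
\gamma F^{T}\bv{c}_{*}=F^{-1}R^{-1}\bv{i}_{1}=(I-\rho U)^{-1}\bv{i}_{1}=(1,\rho,\ldots,\rho^{J-1})^{T}.
\]
The second block $\bv{c}$ of $\widetilde{\bv{u}}$ lies in $\mathcal{I}_{k}$, and so does $F^{T}\bv{c}$. By~\eqref{Anorm},
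\[
\|\bv{u}-\widetilde{\bv{u}}\|_{A}^{2}\geq\gamma\|F^{T}(\bv{c}_{*}-\bv{c})\|_{2}^{2}\geq\frac{1}{\gamma}\sum_{j=k}^{J-1}\rho^{2j},\qquad\|\bv{u}\|_{A}^{2}=\frac{1}{\gamma}\sum_{j=0}^{J-1}\rho^{2j}.
\]
Dividing the first relation by the second finishes the proof.
\end{proof}

Letting $J\to\infty$ and using Theorem~\ref{thm:main}, we obtain the optimal factor.

\begin{corollary}\label{cor:minimax}
Let $\mathcal{E}_{k}(K,\eps)$ be the infimum, over span methods with at most $k\geq1$ coarse solves, of the supremum of $\|\bv{u}-\widetilde{\bv{u}}\|_{A}/\|\bv{u}-\bv{u}_{0}\|_{A}$. The supremum is taken over all problems of any size with $\KTL\leq K$, all $\bv{u}_{0}\neq\bv{u}$, and all $\eps$-accurate coarse solvers. Then
\[
\rho^{k}\leq\mathcal{E}_{k}(K,\eps)\leq\frac{2\rho^{k}}{1+\rho^{2k}},\qquad\lim_{k\to\infty}\mathcal{E}_{k}(K,\eps)^{1/k}=\rho(K,\eps).
\]
\end{corollary}

\begin{remark}
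The solver in Theorem~\ref{thm:lower} is nonsymmetric for $J>1$. Suppose instead that an $\eps$-accurate solver is given by a fixed SPD matrix. Replacing $\Ac^{-1}$ by this matrix in~\eqref{ETL} gives a condition number of at most $\KTL(1+\eps)/(1-\eps)$, and conjugate gradients can be applied. Allowing general coarse solvers thus squares the factor $(1+\eps)/(1-\eps)$ in the effective condition number.
\end{remark}

\subsection{Convergence when no bound for $\KTL$ is known}

As in adaptive Chebyshev methods~\cite{Hageman1981}, one can increase $K$ whenever the observed convergence is slower than predicted. In cycle $k$ of Algorithm~\ref{alg:acc}, compute
\[
\omega_{k}=\bv{g}_{k}^{T}\bv{y}_{k}+\rho^{2}\bv{d}_{k-2}^{T}\bv{e}_{{\rm c},k}
\]
and test whether
\begin{equation}\label{test}
\omega_{k}\leq\Gamma\rho^{2k}\omega_{0},\qquad\Gamma:=\frac{4K}{\eps(1-\eps)}.
\end{equation}
Fix $\eta>0$ and start with $K=1$. If~\eqref{test} holds, \emph{accept} $\bv{u}_{k}$ and continue. If it fails, replace $K$ by $(1+\eta)K$ and restart Algorithm~\ref{alg:acc}, with the last accepted iterate as initial guess. The test needs two inner products and no additional coarse solve.

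\begin{theorem}\label{thm:adaptive}
Suppose that every coarse solve satisfies~\eqref{det}. Put
\[
\overline{K}=(1+\eta)\KTL,\qquad\overline{\rho}=\rho(\overline{K},\eps),\qquad m=\bigg\lceil\frac{\ln\KTL}{\ln(1+\eta)}\bigg\rceil.
\]
The procedure restarts at most $m$ times. After a total of $N\geq1$ cycles, the last accepted iterate $\widetilde{\bv{u}}_{N}$ satisfies
\[
\|\bv{u}-\widetilde{\bv{u}}_{N}\|_{A}\leq\bigg(\frac{6\overline{K}}{\sqrt{\eps}\,(1-\eps)^{2}\,\overline{\rho}^{\,2}}\bigg)^{m+1}\overline{\rho}^{\,N}\,\|\bv{u}-\bv{u}_{0}\|_{A}.
\]
\end{theorem}

\begin{proof}
Consider one run between restarts, write $\bv{u}_{0}$ for its initial guess, and use the notation of Lemma~\ref{lem:lift}. By~\eqref{cycle}, $\omega_{k}=\rho^{2k}\langle q_{k},p_{k}\rangle$. Since $\|q_{k}-p_{k}\|\leq\eps\|q_{k}\|$,
\begin{equation}\label{omega}
(1-\eps)\|q_{k}\|^{2}\leq\rho^{-2k}\omega_{k}\leq(1+\eps)\|q_{k}\|^{2}.
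\end{equation}
In particular, the test holds for $k=0$. From~\eqref{Hspec} we also have
\begin{equation}\label{equiv}
\|Ha\|^{2}\leq\langle Ha,a\rangle\leq\KTL\|Ha\|^{2}\qquad\text{for all }a.
\end{equation}

Suppose that $K\geq\KTL$. Lemma~\ref{lem:energy}, \eqref{equiv}, and $q_{0}=Hx_{0}$ give
\[
\eps^{2}\|q_{k}\|^{2}\leq V_{k}\leq V_{0}\leq2\eps\alpha K\|q_{0}\|^{2}.
\]
By~\eqref{ab}, $\alpha\leq1$, so~\eqref{omega} shows that the test holds for all $k$. Restarts therefore occur only when $K<\KTL$. There are at most $m$ of them, and $K\leq\overline{K}$ in every run.

Now consider any run, and suppose that the test has held in cycles $0,\ldots,k$. With $\chi=(1+\eps)/(1-\eps)$, relation~\eqref{omega} gives $\|q_{j}\|\leq\sqrt{\chi\Gamma}\,\|q_{0}\|$ for $j\leq k$. By~\eqref{R1},
\[
\|Hx_{j}\|\leq\eps\|Hx_{j-1}\|+(1+\eps)\sqrt{\chi\Gamma}\,\|q_{0}\|\qquad(0\leq j\leq k),
\]
and hence $\|Hx_{k}\|\leq\chi^{3/2}\sqrt{\Gamma}\,\|q_{0}\|$. Combining this with~\eqref{error} and~\eqref{equiv}, we obtain
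\[
\|\bv{u}-\bv{u}_{k}\|_{A}\leq\sqrt{\chi^{3}\Gamma\KTL}\,\rho^{k}\|\bv{u}-\bv{u}_{0}\|_{A}\leq\frac{6\overline{K}}{\sqrt{\eps}\,(1-\eps)^{2}}\,\overline{\rho}^{\,k}\|\bv{u}-\bv{u}_{0}\|_{A}.
\]
In a run that has used $c\geq1$ cycles, the last accepted iterate has index $k\geq c-2$. Multiplying the estimates for the runs, of which there are at most $m+1$, proves the theorem.
\end{proof}

The constant in Theorem~\ref{thm:adaptive} is large, but it depends only on $\KTL$, $\eps$, and $\eta$. For fixed $\eps$ and $\eta$, it amounts to $O(\sqrt{\KTL}\log^{2}(2\KTL))$ additional cycles, independently of the target accuracy.

\section{Examples}\label{sec:ex}

We apply Theorem~\ref{thm:main} to the two kinds of coarse solver discussed in~\cite{Xu2021}, and then to a recursive solver. Throughout, $K\geq\KTL$, and inner iterations start from zero.

\subsection{Conjugate gradient method}

Let $\kappa_{\rm c}$ be the spectral condition number of $\Ac$. After $\ell$ conjugate gradient steps, the relative error in the $\Ac$-norm is at most $2((\sqrt{\kappa_{\rm c}}-1)/(\sqrt{\kappa_{\rm c}}+1))^{\ell}$~\cite[Theorem~38.5]{Trefethen1997}. For $\ell=\lceil\sqrt{\kappa_{\rm c}}\,\rceil$, this is at most $2e^{-2}<1/3$. By~\eqref{count} with $\eps=1/3$, Algorithm~\ref{alg:acc} reduces the error by a factor $\tau$ within
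\[
\big\lceil\sqrt{K}\ln(2/\tau)\big\rceil
\]
cycles. The number of inner steps per cycle does not depend on $K$ or $\tau$.

For instance, let $n_{\rm s}<n$, $K=\KTL=100$, $\eps=1/3$, and $\tau=10^{-8}$. Then $\rho=19/21$, and Theorem~\ref{thm:main} guarantees this reduction after $191$ cycles. The factor $149/150$ of Lemma~\ref{lem:plain} requires $2754$ cycles. The bound~\eqref{xu} is no better than that, and it exceeds one if $c_{\rm TL}>0.03$.

\subsection{Randomized coordinate descent}

Choose the coordinate $i$ with probability $(\Ac)_{ii}/\tr(\Ac)$, independently at each step, and minimize the energy along it. After $\ell$ steps, the expected squared relative error in the $\Ac$-norm is at most $(1-\lambda_{\min}(\Ac)/\tr(\Ac))^{\ell}$~\cite{Leventhal2010}. With $\ell=\lceil3\tr(\Ac)/\lambda_{\min}(\Ac)\rceil$, condition~\eqref{ms} holds for $\eps=1/3$, because $e^{-3}<1/9$. Theorem~\ref{thm:main}(ii) shows that $\lceil\sqrt{K}\ln(2/\tau)\rceil$ cycles reduce the root mean square error by the factor $\tau$. No individual coarse solve has to be checked or repeated.

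\subsection{Recursive solvers}

The conclusion of Theorem~\ref{thm:main} has the same form as its hypothesis, so the method can serve as its own coarse solver. Consider a hierarchy $A_{j-1}=P_{j}^{T}A_{j}P_{j}$, $j=1,\ldots,L$, in which the exact two-level method on each level has $\KTL\leq K$. Let $\mathscr{B}_{0}$ be a solver for $A_{0}$. Define the solver $\mathscr{B}_{j}$ for $A_{j}$ as $\nu$ cycles of Algorithm~\ref{alg:acc} with parameters $K$ and $\eps=1/4$, zero initial guess, and coarse solver $\mathscr{B}_{j-1}$.

\begin{corollary}
Let $\nu\geq\frac{7}{4}\sqrt{K}$. If $\mathscr{B}_{0}$ is $\frac{1}{4}$-accurate, then so is $\mathscr{B}_{j}$ for every $j\leq L$. The same holds for accuracy in mean square, provided that each call of $\mathscr{B}_{0}$ uses independent randomness.
\end{corollary}

\begin{proof}
By~\eqref{log}, $\nu\ln\rho^{-1}\geq\frac{7}{4}\cdot\frac{6}{5}=2.1$, so $\theta_{\nu}\leq1/\cosh(2.1)<1/4$. Apply Theorem~\ref{thm:main} on the levels $j=1,\ldots,L$ in turn.
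\end{proof}

Thus order $\sqrt{K}$ recursive calls give convergence independent of the number of levels, even if the coarsest solver is nonlinear or randomized. For comparison, the analysis of the nonlinear AMLI-cycle from two-grid bounds in~\cite{Hu2013} uses order $K$ calls, although that cycle needs no estimate of $K$.

\section{Conclusions}\label{sec:con}

For SPD systems with two-level condition number at most $K$ and coarse solvers of relative energy accuracy $\eps$, the optimal worst-case factor per coarse solve among span methods is $\rho(K,\eps)$. Algorithm~\ref{alg:acc} attains it with essentially the cost per cycle of the usual method, and its estimate carries over to solvers that are accurate only in mean square.

Several questions remain. The two bounds in Corollary~\ref{cor:minimax} differ by a factor of less than two, and we have not found the exact minimax error for finite $k$. The lower bound is proved for span methods only. Our methods need an upper bound $\eps$ on the coarse error, and the variant that does not need $K$ has a large constant and assumes~\eqref{det} at every call. Rounding errors have not been analyzed.

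\begin{thebibliography}{99}

\bibitem{Thomsen2026} D. Berg Thomsen, A. Taylor, and A. Dieuleveut, \textit{A tight theory of error feedback algorithms in distributed optimization}, arXiv:2605.31594, 2026.

\bibitem{Cohen2014} M. B. Cohen, R. Kyng, J. W. Pachocki, R. Peng, and A. Rao, \textit{Preconditioning in expectation}, arXiv:1401.6236, 2014.

\bibitem{Derezinski2024} M. Derezi\'{n}ski, C. Musco, and J. Yang, \textit{Faster linear systems and matrix norm approximation via multi-level sketched preconditioning}, arXiv:2405.05865, 2024.

\bibitem{Falgout2005} R. D. Falgout, P. S. Vassilevski, and L. T. Zikatanov, \textit{On two-grid convergence estimates}, Numer. Linear Algebra Appl. \textbf{12} (2005), 471--494.

\bibitem{Gao2025} Y. Gao, A. Rodomanov, J. Rack, and S. U. Stich, \textit{Accelerated distributed optimization with compression and error feedback}, arXiv:2503.08427, 2025.

\bibitem{Golub1988} G. H. Golub and M. L. Overton, \textit{The convergence of inexact Chebyshev and Richardson iterative methods for solving linear systems}, Numer. Math. \textbf{53} (1988), 571--593.

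\bibitem{GolubVarga1961} G. H. Golub and R. S. Varga, \textit{Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods}, Parts I and II, Numer. Math. \textbf{3} (1961), 147--168.

\bibitem{GolubYe1999} G. H. Golub and Q. Ye, \textit{Inexact preconditioned conjugate gradient method with inner-outer iteration}, SIAM J. Sci. Comput. \textbf{21} (1999), 1305--1320.

\bibitem{Guttel2026} S. G\"{u}ttel and L. Nyman, \textit{An Elman-type bound for flexible GMRES}, arXiv:2612.06045, 2026.

\bibitem{Hageman1981} L. A. Hageman and D. M. Young, \textit{Applied Iterative Methods}, Academic Press, New York, 1981.

\bibitem{He2023} Y. He, X. Huang, Y. Chen, W. Yin, and K. Yuan, \textit{Lower bounds and accelerated algorithms in distributed stochastic optimization with communication compression}, arXiv:2305.07612, 2023.

\bibitem{Hu2013} X. Hu, P. S. Vassilevski, and J. Xu, \textit{Comparative convergence analysis of nonlinear AMLI-cycle multigrid}, SIAM J. Numer. Anal. \textbf{51} (2013), 1349--1369.

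\bibitem{Jambulapati2020} A. Jambulapati and A. Sidford, \textit{Ultrasparse ultrasparsifiers and faster Laplacian system solvers}, arXiv:2011.08806, 2020.

\bibitem{Knyazev2008} A. V. Knyazev and I. Lashuk, \textit{Steepest descent and conjugate gradient methods with variable preconditioning}, SIAM J. Matrix Anal. Appl. \textbf{29} (2008), 1267--1280.

\bibitem{Lessard2016} L. Lessard, B. Recht, and A. Packard, \textit{Analysis and design of optimization algorithms via integral quadratic constraints}, SIAM J. Optim. \textbf{26} (2016), 57--95.

\bibitem{Leventhal2010} D. Leventhal and A. S. Lewis, \textit{Randomized methods for linear constraints: Convergence rates and conditioning}, Math. Oper. Res. \textbf{35} (2010), 641--654.

\bibitem{Nesterov2004} Y. Nesterov, \textit{Introductory Lectures on Convex Optimization}, Kluwer, Boston, 2004.

\bibitem{Notay2000} Y. Notay, \textit{Flexible conjugate gradients}, SIAM J. Sci. Comput. \textbf{22} (2000), 1444--1460.

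\bibitem{Notay2007} Y. Notay, \textit{Convergence analysis of perturbed two-grid and multigrid methods}, SIAM J. Numer. Anal. \textbf{45} (2007), 1035--1044.

\bibitem{Qian2021} X. Qian, P. Richt\'{a}rik, and T. Zhang, \textit{Error compensated distributed SGD can be accelerated}, Advances in Neural Information Processing Systems \textbf{34}, 2021.

\bibitem{Seide2014} F. Seide, H. Fu, J. Droppo, G. Li, and D. Yu, \textit{1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs}, Proc. Interspeech, 2014.

\bibitem{Stich2018} S. U. Stich, J.-B. Cordonnier, and M. Jaggi, \textit{Sparsified SGD with memory}, Advances in Neural Information Processing Systems \textbf{31}, 2018.

\bibitem{Trefethen1997} L. N. Trefethen and D. Bau III, \textit{Numerical Linear Algebra}, SIAM, Philadelphia, 1997.

\bibitem{Trottenberg2001} U. Trottenberg, C. W. Oosterlee, and A. Sch\"{u}ller, \textit{Multigrid}, Academic Press, London, 2001.

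\bibitem{Vacek2023} P. Vacek, E. Carson, and K. M. Soodhalter, \textit{The effect of approximate coarsest-level solves on the convergence of multigrid V-cycle methods}, arXiv:2306.06182, 2023.

\bibitem{Vassilevski2008} P. S. Vassilevski, \textit{Multilevel Block Factorization Preconditioners}, Springer, New York, 2008.

\bibitem{Xu2021} X. Xu, \textit{Convergence analysis of two-level methods with general coarse solvers}, arXiv:2111.04189, 2021.

\bibitem{Xu2022} X. Xu, \textit{Convergence analysis of two-grid methods for nonsymmetric positive definite systems}, arXiv:2204.07918, 2022.

\bibitem{Xu2024} X. Xu, \textit{Convergence analysis of two-grid methods for symmetric positive semidefinite systems}, arXiv:2409.09442, 2024.

\bibitem{XZ-a} X. Xu and C.-S. Zhang, \textit{Convergence analysis of inexact two-grid methods: A theoretical framework}, arXiv:2007.12747, 2020.

\bibitem{XZ-b} X. Xu and C.-S. Zhang, \textit{A new analytical framework for the convergence of inexact two-grid methods}, arXiv:2007.12754, 2020.

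\end{thebibliography}

\end{document}
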